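\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PHLTL}{\textsf{PHyperLTL}}
\newcommand{\PHDEC}{\ensuremath{\mathsf{PHyperLTL_{DEC}}}}
\newcommand{\X}{\mathord{\bigcirc}}
\newcommand{\G}{\square}
\newcommand{\F}{\Diamond}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\TM}{\mathcal{T}}
\newcommand{\blank}{\mathsf{b}}
\newcommand{\start}{\mathsf{e}}
\newcommand{\fgo}{\mathit{go}}
\newcommand{\finit}{\mathit{init}}
\newcommand{\fstep}{\mathit{step}}
\newcommand{\fhalt}{\mathit{halt}}
\newcommand{\frun}{\mathit{run}}

\title{Undecidability of Probabilistic HyperLTL\\
without Probabilistic Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

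\begin{document}
\maketitle

\begin{abstract}
The logic \PHLTL{} specifies joint temporal goals of agents that act
independently in copies of a Markov decision process (MDP). Pontiggia et
al.\ showed that its model-checking problem over history-dependent policies
is undecidable, even with one probability constraint. Their proof relies on
the undecidability of emptiness for probabilistic finite automata. In this
paper, we give a one-page reduction directly from the halting problem. The
MDP has a single randomised state, which tosses a fair coin, and the only
calculation is a geometric sum. We also recover the undecidability of
planning under the undiscounted total reward criterion for locally fully
observable decentralized MDPs with three agents.
\end{abstract}

\section{Introduction}

\paragraph{Decentralized planning and hyperproperties.}
In a decentralized planning problem, several agents pursue a common goal,
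but each sees only its own part of the system. Pontiggia, Mac\'ak,
Andriushchenko, Chiari and \v{C}e\v{s}ka~\cite{PMACC25} introduced the logic
\PHLTL{} to describe such problems. Every agent moves in its own copy of a
Markov decision process (MDP), and a formula asks for policies under which
the joint trace satisfies a temporal property with a given probability.
Their main theorem states that model checking is undecidable when policies
may depend on the history. Two agents and one probability constraint
suffice, and so the result carries over to locally fully observable
decentralized MDPs (Dec-MDPs).

\paragraph{The source of undecidability.}
The proof in~\cite{PMACC25} translates the emptiness problem for
probabilistic finite automata (PFA) into the logic. The translation is
short because the simulation of computations is left to the theorem on PFA.
Rote's streamlined proof of that theorem takes about three pages, starting
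from Post's correspondence problem~\cite[Sec.~5]{Rote24}. It encodes words
as probabilities, tests two probabilities for equality, and then makes the
resulting inequality strict. Two agents need none of this, since a temporal
formula can compare their outputs letter by letter.

\paragraph{Motivating example.}
Let $C_1,C_2,\dots$ be the configurations of a Turing machine. Two agents
each toss a private coin until it shows heads. An agent that needed $n$
tosses is supposed to write $C_n$. A referee checks that an agent who needed
one toss writes $C_1$, and that an agent who starts one step after the other
writes the successor of the other's word. A \emph{tie}, in which both start
together, has probability $1/3$. The agents lose it unless the first agent
writes a halted configuration.

If $C_3$ is the first halted configuration, honest agents lose only the ties
at $1$ and $2$, and win with probability $11/16>2/3$. If the machine runs
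forever, they win with probability $2/3$. The first agent could pretend that
the machine has halted from $C_3$ onwards. This gains the ties at
$3,4,\dots$, worth $1/48$ in total. But the lie is exposed when the agents
need $3$ and $2$ tosses, which costs $1/32$. Our proof is this comparison,
made at the first lie.

\paragraph{Contributions.}
We prove the theorem of~\cite{PMACC25}, for the same fragment of the logic,
using no result other than the undecidability of the halting problem
(Sec.~\ref{sec:undec}). One construction handles both a strict and a
non-strict threshold. We then derive the corollary on Dec-MDPs
(Sec.~\ref{sec:dec}). Appendix~\ref{app:variants} extends the theorem to
finite-state controllers and to every fixed rational threshold in $(0,1)$.
The undecidability results are due to~\cite{PMACC25}, and our contribution is
the proof.

\subsection*{Related work}

\paragraph{Verification of probabilistic hyperproperties.}
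Undecidability of \textsf{HyperPCTL} on MDPs~\cite{DABB22} and of
\textsf{PHL}~\cite{DFT20} was derived from emptiness of probabilistic
B\"uchi automata. The proofs for \PHLTL{}~\cite{PMACC25} and for the recent
Disintegration Temporal Logic~\cite{CF26} start from PFA emptiness, whose
undecidability goes back to Nasu and Honda~\cite{NH69} and, by another
method, to Condon and Lipton~\cite{CL89}. All these proofs therefore rest on
an undecidability theorem for probabilistic automata.

\paragraph{Distributed synthesis.}
The idea of making two uninformed processes write successive configurations,
each checking the other, is due to Pnueli and Rosner~\cite{PR90}, who build
on Peterson and Reif~\cite{PR79}. See also Schewe's
simplification~\cite{Schewe14}. The construction closest to ours is that of
Hermanns, Kr\v{c}\'al and Vester~\cite[Thm.~3]{HKV16}, who reduce
non-halting to almost-sure reachability in decentralized partially
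observable MDPs. There, a player who receives a signal in step $n$ must
write the $n$th configuration. A shared environment sends correlated signals
and runs an initialisation test, an equality test or a successor test.

We borrow this encoding, and our case $\Prob\geq1$ is essentially their
argument, with independent signals and without the equality test. In that
case any error defeats the agents. Below probability $1$, however, agents can
afford errors, and one has to show that errors do not pay. For this purpose
we add the rule for ties and the estimate~\eqref{eq:loss}. Giving geometric
weights to the steps of a simulated machine is itself a familiar device, used
for instance for stochastic timed games~\cite{ABKMT16}.

\section{Background}

Positions in words are numbered from $0$, and $w(t)$ is the letter of $w$ at
position $t$.

\begin{definition}[MDP]
An \emph{MDP} $M=(S,\Act,\mathcal P,L)$ consists of finite sets $S$ of states
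and $\Act$ of actions, a distribution $\mathcal P(s,a)$ on $S$ for each state
$s$ and action $a$, and a labelling $L\colon S\to2^{AP}$ by atomic
propositions.
\end{definition}

As in~\cite{PMACC25}, a \emph{policy} maps each finite path
$s^0a^0s^1\dots s^t$ to an action. Policies are thus deterministic and may use
the whole history.

\subsection{Temporal Logic}
We use linear temporal logic (LTL) over infinite traces. Besides Boolean
connectives, we need $\X\varphi$ ($\varphi$ holds at the next position),
$\F\varphi$ (now or at some later position) and $\G\varphi$ (now and at all
later positions). From an LTL formula one can compute a deterministic Rabin
automaton (DRA) that accepts exactly the traces satisfying it~\cite{BK08}. We
use this fact only in Sec.~\ref{sec:dec}.

\subsection{Turing Machines}
\label{sec:tm}
We consider deterministic Turing machines whose tape is infinite to the right
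and initially blank. The head starts on the first cell, moves in every step,
never leaves the tape, and never writes the blank $\blank$. It is undecidable
whether such a machine $\TM$ halts~\cite{HMU06}.

A configuration is an infinite word over the finite alphabet $\Gamma$ of tape
symbols and pairs (control state, tape symbol), where the one pair in the
word marks the head. The run of $\TM$ is $C_1,C_2,\dots$, with
$C_1=\start\,\blank^\omega$ and $\start=(\text{initial state},\blank)$. A
configuration is \emph{halted} if it contains a letter from the set $H$ of
pairs with the halting state. A halted configuration is its own successor.

A cell changes only when the head leaves it or enters it. Hence the transition
table of $\TM$ gives a function
$f\colon(\Gamma\cup\{\#\})\times\Gamma\times\Gamma\to\Gamma$ with
\begin{equation}\label{eq:local}
C_{n+1}(t)=f\bigl(C_n(t-1),\,C_n(t),\,C_n(t+1)\bigr)
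\qquad(n\geq1,\ t\geq0),
\end{equation}
where $\#\notin\Gamma$ and we put $C_n(-1)=\#$. Explicitly, $f(x,y,z)$ is the
symbol written by $\TM$ if $y$ carries a head that has not halted. It is
$(p,y)$ if a head in $x$ or $z$ moves onto $y$ and enters state $p$, and it
is $y$ otherwise. On triples with several heads, $f$ is arbitrary.

\section{\PHLTL}

\subsection{Syntax and Semantics}
A \PHLTL{} formula~\cite{PMACC25} quantifies existentially over policies,
assigns a policy and a quantified initial state to each agent, and ends in a
Boolean combination of probability constraints. We need only formulae of the
form
\begin{equation}\label{eq:fragment}
\exists(\hat\sigma_1\,\hat\sigma_2)\,.\,
\forall\hat s_1\in\{s_1\}(\hat\sigma_1)\;
\forall\hat s_2\in\{s_2\}(\hat\sigma_2)\,.\,
\Prob(\varphi)\bowtie\lambda .
\end{equation}
They belong to the fragment \PHDEC{} of~\cite{PMACC25}, in which each agent
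has its own policy and one initial state, and there is one probability
constraint. The body $\varphi$ is an LTL formula over propositions
$a_{\hat s_i}$, which we shorten to $a_i$. The proposition $a_i$ says that
the current state of agent $i$ is labelled $a$.

Given policies $\sigma_1,\sigma_2$, we run two independent copies of $M$ in
lockstep. Copy $i$ starts in $s_i$ and is controlled by $\sigma_i$, which
reads only the path of that copy. Then $\Prob(\varphi)$ is the probability
that the joint trace satisfies $\varphi$. The MDP
satisfies~\eqref{eq:fragment} if $\Prob(\varphi)\bowtie\lambda$ for some pair
of policies.

\subsection{Undecidability}
\label{sec:undec}

\begin{theorem}\label{thm:main}
It is undecidable whether a given MDP satisfies a given \PHLTL{} formula.
This holds already for formulae~\eqref{eq:fragment} with the constraint
$\Prob(\varphi)>2/3$, and also for those with the constraint
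$\Prob(\varphi)\geq1$.
\end{theorem}

\begin{proof}
Let $\TM$ be a machine as in Sec.~\ref{sec:tm}.

\smallskip\noindent\emph{The MDP.}
The MDP $M_\TM$ has states $S=\Gamma\cup\{\#\}$, each labelled by its own
name, and actions $\Gamma$. Both agents start in $\#$.
\begin{itemize}
\item From $\#$, action $a$ leads to $a$ or to $\#$, each with probability
$1/2$.
\item From any other state, action $a$ leads to $a$.
\end{itemize}
Fix a policy. For each $n\geq1$, with probability $2^{-n}$ the agent visits
the states $\#^nw$, where $w\in\Gamma^\omega$ depends only on $n$. We say that
it has \emph{delay} $n$ and \emph{writes} $w$. A \emph{tie at $n$}, in which
both delays equal $n$, has probability $4^{-n}$, so ties have total
probability $1/3$. A policy is \emph{honest} if it writes $C_n$ on delay $n$
for every $n$. Such a policy exists: after the states $\#^nu$ with
$u\in\Gamma^*$, play $C_n(|u|)$.

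\smallskip\noindent\emph{The formula.}
With $(i,j)$ ranging over $(1,2)$ and $(2,1)$, and $(x,y,z)$ over the domain
of $f$, let
\begin{gather*}
\fgo_i=\#_i\land\X\neg\#_i,\qquad
\finit_i=\X(\start_i\land\X\G\,\blank_i),\qquad
\fhalt=\F\bigvee_{h\in H}h_1,\\
\fstep_{ij}=\G\bigwedge_{(x,y,z)}
 \bigl((x_i\land\X y_i\land\X\X z_i)\to\X\X f(x,y,z)_j\bigr),\\
\frun=\bigwedge_{(i,j)}\Bigl((\fgo_i\to\finit_i)\land
 \G\bigl((\fgo_i\land\X\fgo_j)\to\fstep_{ij}\bigr)\Bigr),\\
\varphi=\frun\land\G\bigl((\fgo_1\land\fgo_2)\to\fhalt\bigr).
\end{gather*}
If agent $i$ has delay $n$, then $\fgo_i$ holds exactly at position $n-1$. So
$\varphi$ consists of three tests, of which the first two form $\frun$.
\begin{enumerate}
\item[(T1)] An agent with delay $1$ must write $C_1$.
\item[(T2)] If $i$ has delay $n$ and $j$ has delay $n+1$, then $\fstep_{ij}$
must hold at position $n-1$. When $i$ writes $C_n$, this says exactly that $j$
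writes $C_{n+1}$. Indeed, at position $n-1+t$ the formula applies $f$ to
$C_n(t-1),C_n(t),C_n(t+1)$ and compares the result with the state of $j$ at
position $n+1+t$. That state is letter $t$ of the word of $j$,
so~\eqref{eq:local} applies.
\item[(T3)] In a tie, the word of agent $1$ must contain a letter of $H$.
\end{enumerate}

\noindent\emph{Correctness.}
We claim that some pair of policies has $\Prob(\varphi)>2/3$ iff $\TM$ halts.

Two honest policies pass (T1) and (T2) for all delays. They fail exactly in
the ties at those $n$ for which $C_n$ is not halted. Hence they achieve
$\Prob(\varphi)>2/3$ if $\TM$ halts, and $\Prob(\varphi)=2/3$ if it does not.

For any other pair, let $k$ be the least delay on which some agent $j$ does
not write $C_k$. If $k=1$, then (T1) fails whenever $j$ has delay $1$. If
$k>1$, then (T2) fails whenever $j$ has delay $k$ and the other agent has
delay $k-1$. In both cases $\frun$ fails on an event of probability
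$2\cdot4^{-k}$ that contains no tie at any $n<k$. If $\TM$ does not halt, then
(T3) fails in all those ties, because agent $1$ writes $C_n$ there. Therefore
\begin{equation}\label{eq:loss}
\Prob(\neg\varphi)\;\geq\;\sum_{n=1}^{k-1}4^{-n}+2\cdot4^{-k}
\;=\;\frac13+\frac23\cdot4^{-k}\;>\;\frac13 ,
\end{equation}
which proves the claim.

For the non-strict constraint, let $\varphi'=\frun\land\neg\fhalt$. We have
just seen that $\Prob(\frun)=1$ iff both policies are honest. An honest agent
writes each $C_n$ with positive probability. So some pair has
$\Prob(\varphi')\geq1$ iff $\TM$ does not halt.
\end{proof}

\section{From \PHLTL{} to Dec-MDP Planning}
\label{sec:dec}

\begin{definition}[Dec-MDP]
A \emph{locally fully observable Dec-MDP} with $m$ agents is an MDP with
states $S_1\times\dots\times S_m$ and actions
$\Act_1\times\dots\times\Act_m$. The policy of agent $i$ selects an action in
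$\Act_i$ from the history of the $i$th components alone.
\end{definition}

Given an initial state, nonnegative rewards on states and a threshold, the
\emph{planning problem} asks for policies whose expected total reward,
undiscounted and over an infinite horizon, meets the threshold.
Following~\cite{PMACC25}, we let an automaton for the formula act as a third
agent.

\begin{corollary}
Planning under the infinite-horizon total reward criterion is undecidable for
locally fully observable Dec-MDPs with three agents. This holds for each of
the thresholds $>2/3$ and $\geq1$, even if the total reward is $1$ on paths
that reach a target set and $0$ on all other paths.
\end{corollary}

\begin{proof}
Make the state $\blank$ of $M_\TM$ absorbing. An agent still has delay $n$
with probability $2^{-n}$ and writes a word determined by $n$. Honest policies
still exist, because in $C_n$ a blank is followed only by blanks. So the proof
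of Theorem~\ref{thm:main} is unaffected.

Take a DRA for $\varphi$ over the alphabet $S\times S$, with states $Q$,
initial state $q_0$ and transition function $\delta$. Call $(\blank,\blank,q)$
a \emph{target} if the DRA accepts $(\blank,\blank)^\omega$ from $q$. This is
decidable, since that run is ultimately periodic. Agents $1$ and $2$ move in
independent copies of $M_\TM$. Agent $3$ has one action and local states
$Q\cup\{\bot\}$. From the joint state $(s_1,s_2,q)$, it moves to $\bot$ if
this state is a target or $q=\bot$, and to $\delta(q,(s_1,s_2))$ otherwise.
The initial state is $(\#,\#,q_0)$. Targets have reward $1$ and all other
states have reward $0$.

A path visits a target at most once. As $\blank$ is absorbing, it does so iff
the trace of agents $1$ and $2$ satisfies
$\varphi\land\F(\blank_1\land\blank_2)$. The expected total reward is thus at
most $\Prob(\varphi)$. Equality holds for honest policies, since every $C_n$
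ends in blanks. So the expected reward can exceed $2/3$ iff $\TM$ halts. With
$\varphi'$ in place of $\varphi$, it can equal $1$ iff $\TM$ does not halt.
\end{proof}

\section{Conclusion}
Two independent random delays suffice to make \PHLTL{} with one probability
constraint undecidable. The formula compares consecutive configurations, and
the first false configuration costs more than all remaining ties can repay.

The route through PFA keeps two advantages that lie outside the theorem. Its
LTL body is a single until formula, whereas ours nests temporal operators. It
can also import the constant gap of Condon and Lipton~\cite{CL89,Rote24},
whereas our margin above $2/3$ shrinks with the running time of the machine.

\appendix
\section{Variants of Theorem~\ref{thm:main}}
\label{app:variants}

\paragraph{Finite-state controllers.}
Model checking of formulae~\eqref{eq:fragment} stays undecidable when policies
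range over deterministic finite-state controllers, for each of the constraints
$\Prob(\varphi)>2/3$ and $\Prob(\varphi)\geq2/3$. We use the same MDP and
formula. By letting the machine count its steps on the tape, we may assume
that a non-halting run contains infinitely many distinct configurations.

Suppose that $C_N$ is halted. Then $C_n=C_N$ for $n\geq N$, and every $C_n$ is
blank from position $N$ onwards. The honest action $C_n(|u|)$ depends only on
$\min(n,N)$ and $\min(|u|,N)$. So finite-state controllers achieve
$\Prob(\varphi)>2/3$.

Suppose that $\TM$ does not halt. The word written by a finite-state
controller is determined by its memory and the MDP state just after leaving
$\#$. It therefore writes only finitely many distinct words and is not honest.
By~\eqref{eq:loss}, every pair of such controllers has $\Prob(\varphi)<2/3$.

\paragraph{Other thresholds.}
In Theorem~\ref{thm:main} and in the preceding variant, the threshold
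$\theta\in\{2/3,1\}$ can be replaced by any fixed rational $\lambda\in(0,1)$.
Let $\psi$ be the LTL body, and put $p=\min(\lambda,1-\lambda)$ and
$r=\lambda-\theta p$. Then $p>0$, $r\geq0$ and $p+r\leq1$. Give each agent a
fresh initial state. From there, under every action, agent $2$ moves to $\#$.
Agent $1$ moves to $\#$ with probability $p$, to a fresh sink $\mathit{win}$
with probability $r$, and to another fresh sink otherwise. The body
$\X(\mathit{win}_1\lor(\#_1\land\psi))$ then has probability
$r+p\,\Prob(\psi)$, where $\Prob(\psi)$ refers to the policies followed from
$\#$ onwards. This number compares with $\lambda=r+p\theta$ exactly as
$\Prob(\psi)$ compares with $\theta$.

\end{document}
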